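# The Statistical Curse for Unequal Boats: Largest Fluctuations of the Final Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a regatta, $n$ boats sail $r$ races and are classified by their score, the sum of their ranks. For identical boats and either two or many races, Desbois, Ouvry and Polychronakos found that the final rank attached to a given score fluctuates by at most about $\sqrt n$ places. We determine how far this extends when the finishing times remain independent but each boat has its own distribution, the same in every race. For large $n$ and all $r\ge2$, the largest standard deviation, over all fleets and scores, is of order $n/\sqrt r+\sqrt n\log n$. The largest variance is asymptotic to $n^2/32$ for two races, and to $n\log^2n/(8\pi)$ when $r\gg n/\log^2n$. One explicit construction attains all these values, and for fixed $r$ its final rank follows an arcsine law. For stochastically ordered boats and fixed $r\ge2$, the largest standard deviation is of order $n^{3/4}$. For boats ordered by likelihood ratio it is $O(\sqrt n)$, uniformly in $r$.

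## 1. Introduction

A sailor who has added up his ranks at the end of a regatta would like to infer his place in the final classification. For equally good boats this problem was studied by Desbois, Ouvry and Polychronakos [1]. Scores crowd around their middle value, so that a slightly poor score produces a very poor final rank. This is their "statistical curse". The outcome is nevertheless predictable. At the middle score, the variance of the final rank among $n$ boats is $(n+1)/12$ for two races, and about $(\frac14-\frac1{2\pi})n$ in the limit of many races. Ouvry [2] later related the two-race law to Eulerian and Stirling numbers.

The conclusions of [1] ask what happens when the boats have different worths. We answer this question for the fluctuations, assuming independent finishing times. With a fixed number of races, a score may leave the final rank uncertain over a finite fraction of the fleet. Adding races helps, but in the worst case the order $\sqrt n$ is never restored. We find the exact worst-case order for every number of races, and the exact constant in the two regimes solved in [1]. We then consider fleets ordered from best to worst, where the answer depends on the notion of order.

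A different answer might have been expected from the theory of rank statistics. For a single ranking of arbitrary independent continuous observations, Hájek's inequality [3] gives variance $O(n)$ for every linear rank statistic with bounded coefficients and bounded monotone scores. The examples below show that no such bound holds for the count obtained by combining two rankings. Related work concerns empirical copulas without smoothness assumptions [4], where rank vectors are counted in boxes rather than half-spaces, and the variability of rankings made from sample means [5]. Our upper bounds start from the classical device of replacing ranks by values of the pooled distribution function [3, 6].

## 2. Basic setup

A *fleet* is a list of $n$ continuous distributions on the line. Boat $i$ finishes race $k$ at a time $T_{ik}$ drawn from the $i$-th distribution, and all $nr$ times are independent. Its score is

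$$S_i=\sum_{k=1}^r\big(1+\#\{j:T_{jk}<T_{ik}\}\big).$$

As in [1], we add a virtual boat specified only by a score $t$. Its final rank is

$$m=1+\#\{i:S_i<t\}.$$

We write $\Delta m$ for the standard deviation of $m$, and $\Delta(n,r)$ for the supremum of $\Delta m$ over all fleets and all $t$. For one race $m$ is deterministic, so we take $r\ge2$. Positive constants $c,C$ are absolute unless they carry a subscript. Terms $o(1)$ refer to $n\to\infty$ and are uniform in the fleet and the score.

**(A) Arbitrary fleets.** *There is $n_0$ such that, for all $n\ge n_0$ and $r\ge2$,*

$$c\Big(\frac n{\sqrt r}+\sqrt n\log n\Big)\le\Delta(n,r)\le C\Big(\frac n{\sqrt r}+\sqrt n\log n\Big).\tag{1}$$

*Moreover, as $n\to\infty$,*

$$\Delta(n,r)^2\sim\frac{n\log^2n}{8\pi}\quad\text{if }\ \frac{r\log^2n}{n}\to\infty,\tag{2}$$

$$\Delta(n,2)^2\sim\frac{n^2}{32}.\tag{3}$$

A fleet is *stochastically ordered* if $P(T_{i1}\le x)$ is nonincreasing in $i$ for every $x$. An example is a *handicap fleet*, in which $T_{ik}=\theta_i+\xi_{ik}$ with $\theta_1\le\dots\le\theta_n$ and identically distributed $\xi_{ik}$.

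A fleet is *ordered by likelihood ratio* if

$$P(T_{i1}\in B)\,P(T_{j1}\in A)\le P(T_{i1}\in A)\,P(T_{j1}\in B)\tag{4}$$

whenever $i<j$ and the interval $A$ lies to the left of the interval $B$. This stronger order holds for identical boats, for exponential times (the Plackett–Luce model), and for handicap fleets with log-concave noise, such as Thurstone's Gaussian model.

**(B) Stochastically ordered fleets.** *For all $n,r,t$ one has $\Delta m\le Cn^{3/4}$. For each fixed $r\ge2$ and all large $n$, some handicap fleet and some score give $\Delta m\ge c_rn^{3/4}$.*

**(C) Fleets ordered by likelihood ratio.** *For all $n,r,t$ one has $\Delta m\le C\sqrt n$.*

We prove (A) in Sections 3–5, and (B) and (C) in Section 6.

## 3. An erratic fleet

### 3.1 The arcsine law

Put $q=\lceil r/2\rceil/r\in[\frac12,\frac23]$. With probability $q$, boat $i$ has a good race and finishes at time $i$. Otherwise it finishes at time $2n+1-i$. Adding independent uniform variables on $[0,\frac12]$ makes the distributions continuous without changing any rank.

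Suppose that $g$ of the boats $1,\dots,i-1$ do well in a given race. Boat $i$ then has rank $1+g$ if it does well, and $1+g+(n-i)$ otherwise. Let $Z_i$ be its number of good races. The $Z_i$ are independent binomial variables with parameters $r,q$. Set

$$W_i=\sum_{j\le i}(Z_j-rq),\qquad \zeta_i=Z_i-\lfloor r/2\rfloor,\qquad t=r+(n-1)rq.$$

Since $S_i=r+\sum_{j<i}Z_j+(n-i)(r-Z_i)$, we get

$$S_i-t=W_{i-1}-(n-i)\zeta_i.\tag{5}$$

For even $r$, the score $t$ is the middle score $r(n+1)/2$, and each boat beats each other boat in a race with probability $\frac12$.

Fix $r$. By Kolmogorov's inequality, $\max_i|W_i|<n^{2/3}$ with probability tending to one. On this event (5) gives

$$m=\sum_i\mathbf 1(\zeta_i>0)+\sum_i\mathbf 1(\zeta_i=0)\mathbf 1(W_{i-1}<0)+O(n^{2/3}).$$

Replacing $\mathbf 1(\zeta_i=0)$ by its mean changes the second sum by a martingale of variance at most $n$. The Erdős–Kac theorem [7] states that, for a nondegenerate centered random walk with finite variance, the fraction of negative partial sums converges in law to a variable $\mathcal A$ with density $1/(\pi\sqrt{a(1-a)})$ on $(0,1)$. Therefore

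$$\frac mn\ \longrightarrow\ P(\zeta_1>0)+P(\zeta_1=0)\,\mathcal A\qquad\text{in law}.\tag{6}$$

For two races the limit is $\frac14+\frac12\mathcal A$. The middle score can thus end up anywhere between the first and third quartiles of the classification, and the limiting density is smallest at the middle rank. Since $\operatorname{Var}\mathcal A=\frac18$, this proves the lower bound in (3).

### 3.2 Any number of races

Let $\sigma_i^2=irq(1-q)$ be the variance of $W_i$, and put

$$\psi_i(y)=\sigma_i^{-1}E\big[W_i\mathbf 1(W_i\ge y\sigma_i)\big].$$

This function is nonnegative because $W_i$ is centered. As $i\to\infty$ it converges to the standard Gaussian density $\varphi(y)$, uniformly in $y$ and $r$. This follows from the central limit theorem for the binomial law and the uniform integrability of $W_i/\sigma_i$.

We use $\Delta m\ge\operatorname{Cov}(m,-W_n)/\sigma_n$. By (5), the indicator of $S_{i+1}<t$ is independent of the steps after step $i+1$, and its covariance with that step is at most $\sigma_1$ in absolute value. Its covariance with $-W_i$ is $\sigma_iE\psi_i((n-1-i)\zeta_1/\sigma_i)$. Hence

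$$\Delta m\ge\sum_{i=1}^{n-1}\sqrt{\frac in}\;E\,\psi_i\Big(\frac{(n-1-i)\zeta_1}{\sigma_i}\Big)-\sqrt n.\tag{7}$$

All terms of the sum are nonnegative. Keep only $i\ge n/2$ and the event $\zeta_1=0$, which has probability at least $c/\sqrt r$. For large $n$ this gives

$$\Delta m\ge cn/\sqrt r-\sqrt n.\tag{8}$$

Suppose now that $r\ge n/\log^2n$, and keep instead the terms in which $k=n-1-i$ lies between $\sqrt n\log n$ and $n/\log^2n$. Uniformly for these terms, $\sigma_i\sim\sqrt{nr}/2$, and $h=k/\sigma_i$ satisfies $h\to0$ and $1/h=o(\sqrt r)$. For fixed $A$, the de Moivre–Laplace theorem gives $P(\zeta_1=z)\sim\sqrt{2/(\pi r)}$ uniformly over the integers $|z|\le A/h$. Taking a Riemann sum and then letting $A$ grow, we find

$$E\psi_i(h\zeta_1)\ge\frac{1-o(1)}h\sqrt{\frac2{\pi r}}=(1-o(1))\frac{\sqrt n}{k\sqrt{2\pi}}.$$

The sum of $1/k$ over the range is $(\frac12-o(1))\log n$, so

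$$\Delta m\ge(1-o(1))\frac{\sqrt n\log n}{\sqrt{8\pi}}\qquad(r\ge n/\log^2n).\tag{9}$$

Using (8) for $r<n/\log^2n$ and (9) otherwise, we obtain the lower bounds in (1) and (2).

## 4. Arbitrary fleets and the limit of many races

### 4.1 From the packing of scores to the fluctuation of ranks

Let $H(x)=\sum_jP(T_{j1}\le x)$, and replace $T_{ik}$ by $X_{ik}=H(T_{ik})$. Since $H/n$ is a continuous distribution function, the laws of $X_{11},\dots,X_{n1}$ add up to Lebesgue measure on $[0,n]$. They therefore have densities $p_i$ with

$$\sum_ip_i=1\quad\text{almost everywhere on }[0,n].\tag{10}$$

Denote their distribution functions by $F_i$. The replacement almost surely preserves all ranks, and it preserves both orders of Section 2. Define

$$Y_i=\frac r2+\sum_kX_{ik},\qquad D_{ii}=\sum_k\Big(\frac12-F_i(X_{ik})\Big),$$

$$D_{ij}=\sum_k\big(\mathbf 1(X_{jk}<X_{ik})-F_j(X_{ik})\big)\qquad(j\ne i).$$

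By (10), $S_i=Y_i+\sum_jD_{ij}$. The $Y_i$ are independent. We measure their packing by

$$N(\ell)=\sup_I\sum_iP(Y_i\in I),$$

where $I$ runs over intervals of length $\ell$. We will show that, uniformly in $r$ and in $a,b\ge0$,

$$N(\ell)\le a\ell+b\ \text{ for all }\ell>0\quad\Longrightarrow\quad\Delta m\le(1+o(1))\,\frac{a\sqrt{nr}}2+C(b+\sqrt n).\tag{11}$$

Put $\sigma=\sqrt{nr}/2$. For $g>0$, let $\tau(g)$ be the supremum of $P(V\ge g\sigma)$ over all sums $V$ of at most $nr$ independent centered Bernoulli variables. Hoeffding's inequality gives $\tau(g)\le e^{-g^2/2}$. Also $\tau(g)\le\int_g^\infty\varphi+o(1)$ for fixed $g$. Indeed, Chebyshev's inequality applies if $\operatorname{Var}V\le\sigma$, and the Berry–Esseen theorem applies if $\sigma<\operatorname{Var}V\le\sigma^2$.

Let $G\ge0$ be independent of the regatta, with tail $P(G\ge g)$ equal to the left-continuous version of $\tau$. By dominated convergence,

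$$EG^2=\int_0^\infty2g\,\tau(g)\,dg\le\tfrac12+o(1).$$

Now write $m=m_0+M_+-M_-$, where

$$m_0=1+\#\{i:Y_i<t\},\qquad M_+=\#\{i:S_i<t\le Y_i\},\qquad M_-=\#\{i:Y_i<t\le S_i\}.$$

By independence, $\operatorname{Var}m_0\le n/4$.

Fix $i\ne j$ and put $\delta=2\sqrt{r\log n}=o(\sigma)$. By Hoeffding's inequality, the four variables $D_{ii},D_{ij},D_{ji},D_{jj}$ are at most $\delta/2$ in absolute value, except on an event of probability at most $8/n^2$. Outside that event, if both boats are counted in $M_+$, then

$$-\sum_{l\ne i,j}D_{il}\ge Y_i-t-\delta,\qquad-\sum_{l\ne i,j}D_{jl}\ge Y_j-t-\delta.$$

Given the times of boats $i$ and $j$, each left side is one of the sums $V$ above. The conditional probability of both inequalities is thus at most that of $\sigma G\ge\max(Y_i,Y_j)-t-\delta$. Summing over pairs and using the independence of $Y_i,Y_j,G$, we get

$$EM_+^2\le n+8+\sum_{i\ne j}P\big(Y_i,Y_j\in[t,t+\delta+\sigma G]\big)\le n+8+E\big[N(\delta+\sigma G)^2\big].$$

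The same final bound holds for $M_-$. Since $(M_+-M_-)^2\le M_+^2+M_-^2$,

$$\Delta m\le\tfrac12\sqrt n+\sqrt2\Big(\sqrt{n+8}+b+a\delta+a\sigma\sqrt{EG^2}\Big),$$

which proves (11).

### 4.2 A single boat

Let $|X|\le n$ and $x=E|X|>0$, and let $\Sigma$ be a sum of $r$ independent copies of $X$. We need the following estimate, valid for all $\ell>0$ and $0<\epsilon<\frac14$:

$$P(|\Sigma|\le\ell/2)\le(1+C\epsilon)\frac{\ell}{x\sqrt{2\pi r}}+C_\epsilon\frac{\lambda}{\sqrt r},\qquad\lambda=\Big(\frac nx\Big)^{2/3}\ge1.\tag{12}$$

Write $\mu=EX$ and $s^2=\operatorname{Var}X$. There are three cases.

i) Suppose $s^2\ge\lambda x^2$. Then $s\ge x$ and $E|X-\mu|^3/s^3\le2n/s\le2\lambda$. The Berry–Esseen theorem gives (12).

ii) Suppose $s^2<\lambda x^2$ and $|\mu|>\epsilon x$. If $\ell\le r|\mu|$, Chebyshev's inequality bounds the probability by $4\lambda/(\epsilon^2r)$. If $\ell>r|\mu|$, the right side of (12) exceeds $\epsilon\sqrt{r/(2\pi)}+C_\epsilon/\sqrt r$. This is at least $1$ once $C_\epsilon\ge1/\epsilon$.

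iii) Suppose $s^2<\lambda x^2$ and $|\mu|\le\epsilon x$. Put $\tilde X=X-\mu$, $R=2\lambda x/\epsilon$ and $\mathcal E=\{|\tilde X|\le R\}$. Then

$$E|\tilde X|\ge(1-\epsilon)x,\qquad E\big[|\tilde X|;\mathcal E^c\big]\le s^2/R\le\epsilon x/2.$$

In particular, $\mu'=E[\tilde X\mid\mathcal E]$ satisfies $P(\mathcal E)|\mu'|\le\epsilon x/2$. For $v=P(\mathcal E)^2\operatorname{Var}(X\mid\mathcal E)$ it follows that

$$\sqrt v\ge E\big[|\tilde X-\mu'|;\mathcal E\big]\ge(1-2\epsilon)x.$$

Let $\chi$ be the characteristic function of $X$, and let $X'$ be an independent copy of $X$. In $1-|\chi(u)|^2=E[1-\cos u(X-X')]$, keep only the event that both copies satisfy $\mathcal E$. This gives

$$1-|\chi(u)|^2\ge(1-\epsilon)vu^2\qquad\text{for }|u|\le U=\epsilon/(2R).$$

We now use Selberg's majorant [8]: the indicator of an interval of length $\ell$ is bounded above by a continuous function of integral $\ell+2\pi/U$ whose Fourier transform vanishes outside $[-U,U]$. Fourier inversion yields

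$$P(|\Sigma|\le\ell/2)\le\frac{\ell+2\pi/U}{2\pi}\int_{-U}^U|\chi(u)|^r\,du\le\frac{\ell+8\pi\lambda x/\epsilon^2}{\sqrt{2\pi(1-\epsilon)rv}}.$$

This completes the proof of (12).

### 4.3 Summing over the fleet

In bounding $N(\ell)$, we may take the center of $I$ to be $r/2+ry$ with $y\in[0,n]$. Apply (12) to $X_{i1}-y$, and write $x_i=E|X_{i1}-y|$.

A boat with $x_i\le z$ puts at least half its mass in $[y-2z,y+2z]$. By (10) there are at most $8z$ such boats. The $i$-th smallest of the $x_i$ is therefore at least $i/8$, and $\sum_i(n/x_i)^{2/3}\le12n$.

The boats with $x_i\le\sqrt n$ contribute at most $8\sqrt n$ to $N(\ell)$. For the others, Jensen's inequality and (10) give

$$\sum_{x_i>\sqrt n}\frac1{x_i}\le(1+\epsilon)\sum_iE\frac1{|X_{i1}-y|+\epsilon\sqrt n}\le2(1+\epsilon)\log\Big(1+\frac{\sqrt n}\epsilon\Big).$$

Consequently

$$N(\ell)\le(1+C\epsilon)\frac{\log n+C_\epsilon}{\sqrt{2\pi r}}\,\ell+C_\epsilon\Big(\sqrt n+\frac n{\sqrt r}\Big).$$

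Inserting this in (11), we arrive at

$$\Delta(n,r)\le(1+C\epsilon+o(1))\frac{\sqrt n\log n}{\sqrt{8\pi}}+C_\epsilon\Big(\sqrt n+\frac n{\sqrt r}\Big).\tag{13}$$

A fixed $\epsilon$ gives the upper bound in (1). Letting $n\to\infty$ and then $\epsilon\to0$ gives the upper bound in (2).

## 5. Few races: the case $r=2$

We now show that no fleet asymptotically exceeds the variance of the arcsine law (6). The reason is that the boats able to score near $t$ also create noise, which limits the correlations among their own scores.

### 5.1 Correlations near the critical diagonal

Subtract $(t-1)/2$ from all the $X_{ik}$, and shift the $F_i$ accordingly. Then $Y_i-t=X_{i1}+X_{i2}$. Let $\nu$ be the average of the laws of the points $\omega_i=(X_{i1},X_{i2})$. By (10), its marginals have density at most $1/n$.

Put $h=n^{2/3}$, call $\{|x+y|\le h\}$ the *strip*, and define

$$u(z)=\tfrac12-\nu\{(x,y):|x+y|\le h,\ |x|\le z\}.$$

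This function is continuous and nonincreasing. The image of the restriction of $\nu$ to the strip under $(x,y)\mapsto u(|x|)$ is Lebesgue measure on $[u(\infty),\frac12]$.

For $0\le z'\le z$, let $\alpha_l=P(-z<X_{l1}<-z')$ and $\beta_l=P(z'<X_{l1}<z)$. If the first coordinate of a point of the strip lies in one of these two intervals, the second lies within $h$ of the other. Hence

$$n\big(u(z')-u(z)\big)\le2\sum_l\alpha_l\beta_l+4h.\tag{14}$$

Taking $z'=0$ and writing $\gamma_l(z)=P(|X_{l1}|<z)$, we obtain

$$\tfrac12\sum_l\big(1-\gamma_l(z)^2\big)\le nu(z)+4h.\tag{15}$$

In particular $u(\infty)\ge-4h/n$.

The noise in the score at the point $(x,y)$ is

$$V(x,y)=\sum_l\big[\mathbf 1(X_{l1}<x)-F_l(x)+\mathbf 1(X_{l2}<y)-F_l(y)\big].$$

Write $V(x)=V(x,-x)$. In the strip, (10) gives $E(V(x,y)-V(x))^2\le h$.

Take $|x'|=z'\le z=|x|$. Boat $l$ contributes $a(1-a)+b(1-b)$ to $\operatorname{Var}V(x')$, where $a=F_l(-z')$ and $b=1-F_l(z')$. Since $a+b=1-\gamma_l(z')$, this is at most $(1-\gamma_l(z')^2)/2$. By (15),

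$$\operatorname{Var}V(x')\le nu(z')+4h.\tag{16}$$

Let $\mathcal G$ be generated by the $2n$ indicators appearing in $V(x)$. Given $\mathcal G$, the times remain independent. Exchanging the races if necessary, assume $x=z$. The mean conditional variance of $\mathbf 1(X_{l1}<x')$ is

$$\frac{F_l(x')\big(F_l(z)-F_l(x')\big)}{F_l(z)}\ge\alpha_l\beta_l,$$

with $0/0$ read as $0$. By reflection, the same lower bound holds for $\mathbf 1(X_{l2}<-x')$. Thus (14) gives

$$E\operatorname{Var}\big(V(x')\mid\mathcal G\big)\ge n\big(u(z')-u(z)\big)-4h.\tag{17}$$

Fix $\epsilon>0$. Call a point of the strip *regular* if $u(|x|)\ge\max(u(\infty),0)+\epsilon$, and *exceptional* otherwise. The exceptional points have $\nu$-measure at most $\epsilon+o(1)$. At regular points, letting $z\to\infty$ in (17) shows that the variance of $V$ is at least $(\epsilon-o(1))n$.

Since $V(x)$ is $\mathcal G$-measurable, its squared correlation with $V(x')$ is at most $1-E\operatorname{Var}(V(x')\mid\mathcal G)/\operatorname{Var}V(x')$. By (16) and (17), the correlation $\rho$ between the values of $V$ at two regular points $(x,y)$ and $(x',y')$ satisfies

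$$\rho^2\le\frac{u(|x|)}{u(|x'|)}+o(1)\qquad(|x'|\le|x|).\tag{18}$$

The ratio on the right is the squared correlation of a Brownian motion at these two values of $u$.

### 5.2 The variance of the final rank

For $\omega=(x,y)$, let $J(\omega)=\mathbf 1(x+y+V(\omega)<0)$, and put $\kappa(\omega,\omega')=\operatorname{Cov}(J(\omega),J(\omega'))$.

Fix $i\ne j$. Build $V$ from the actual times of the other boats and from fresh copies of boats $i$ and $j$. Then $V,\omega_i,\omega_j$ are independent, and $S_i-t$ differs from $X_{i1}+X_{i2}+V(\omega_i)$ by at most $7$.

The probability that $|x+y+V(\omega)|\le7$ is uniformly $o(1)$ outside the strip, by Chebyshev's inequality. It is also uniformly $o(1)$ at regular points, by the central limit theorem. Hence

$$P\big(\mathbf 1(S_i<t)\ne J(\omega_i)\big)\le P(\omega_i\text{ is exceptional})+o(1),$$

and likewise for $j$. Independence also gives $\operatorname{Cov}(J(\omega_i),J(\omega_j))=E\kappa(\omega_i,\omega_j)$. Summing over pairs,

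$$\frac{(\Delta m)^2}{n^2}\le\iint\kappa\,d\nu\,d\nu+C\epsilon+o(1).\tag{19}$$

If either point is outside the strip, Chebyshev's inequality gives $\kappa=o(1)$. If both are regular, $(V(\omega),V(\omega'))$ is a sum of independent bounded vectors, and both variances are of order $n$. Its distribution function is then uniformly within $o(1)$ of the Gaussian one with the same covariance.

For a standard Gaussian pair with correlation $\rho$, the derivative of the joint distribution function with respect to $\rho$ is the joint density, which is at most $1/(2\pi\sqrt{1-\rho^2})$. Therefore $\kappa\le\frac1{2\pi}\arcsin|\rho|+o(1)$. Combining this with (18) and (19), and letting $\epsilon\to0$, we find

$$\limsup_{n\to\infty}\frac{\Delta(n,2)^2}{n^2}\le\frac1{2\pi}\int_0^{1/2}\!\!\int_0^{1/2}\arcsin\sqrt{\frac{\min(u,u')}{\max(u,u')}}\;du\,du'=\frac1{8\pi}\int_0^1\arcsin\sqrt s\,ds=\frac1{32}.$$

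This completes the proof of (A).

## 6. Fleets ordered from best to worst

We return to the unshifted variables of Section 4.1. Let $Q_i$ be the quantile function of $F_i$, and let $U_1,\dots,U_r$ be independent and uniform on $(0,1)$. The quantity $N(\ell)$ depends only on the individual laws of the $Y_i$. In estimating it we may therefore take

$$Y_i=\frac r2+\sum_kQ_i(U_k).\tag{20}$$

For a stochastically ordered fleet, $Q_1\le\dots\le Q_n$.

We use a consequence of theorems of Rogozin and Ball, stated in [9]: a sum of $k$ independent variables with densities at most $M$ has density at most $M\sqrt{2/k}$.

### 6.1 Stochastic order

Divide the fleet into blocks of $L$ consecutive boats, leaving fewer than $L$ at the end. In the representation (20), the set $\{i:Y_i\in I\}$ is an interval of integers. Its size is at most $2L$ plus $L$ times the number of complete blocks that it contains.

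If it contains a given block, monotonicity shows that $r/2+\sum_kQ_{j_k}(U_k)\in I$ for every choice of $j_1,\dots,j_r$ in the block. Choose these indices independently and uniformly. The summands are then independent, with densities at most $1/L$ by (10). The block is thus contained with probability at most $\ell\sqrt{2/r}/L$, and

$$N(\ell)\le2L+\frac nL\sqrt{\frac2r}\;\ell.$$

Taking $L=\lceil n^{3/4}\rceil$ in (11) gives $\Delta m\le Cn^{3/4}$.

### 6.2 A handicap fleet attaining the exponent $3/4$

Fix $r\ge2$ and take $n$ large. Let $K$ be the least integer that is at least $n^{1/4}$ and coprime to $r-1$. Put $d=K-(r-1)$ and $L=\lfloor n/K\rfloor$. Give $L$ boats each of the handicaps $g=0,\dots,K-1$. The remaining boats receive handicaps so large that they always finish behind these. They will never be counted in $m$, so we may assume $n=KL$.

To define the noise, draw $J$ uniformly from $\{0,\dots,4K-1\}$. With probability $\frac12$ the race is good and the noise is $KJ$. Otherwise it is bad and the noise is $4K^2+KJ/d$. Finally add an independent uniform variable on $[0,1/(2K)]$, which only breaks ties.

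The finishing times fall into disjoint cells. The good cells come first, in the order of the index $g+KJ$. The bad cells follow, in the order of the index $dg+KJ$. These indices are distinct because $d$ is coprime to $K$. In each race, every cell has mean occupation $w=L/(8K)=O(\sqrt n)$.

The good indices fill $\{0,\dots,4K^2-1\}$, and the bad ones include every integer of $[K^2,3K^2]$. A good cell of index $e$ therefore corresponds to $X\in[we,we+w]$. A bad cell of index $e\in[K^2,3K^2]$ corresponds to $X\in[w(e+e_0),w(e+e_0)+w]$, where $e_0$ does not depend on $e$. Set

$$t=r/2+w(3K^2+e_0).$$

For a boat $i$ with handicap $g$, let $\mathcal E_i$ be the event that its first $r-1$ races are good, its last race is bad, and its draws satisfy

$$J_1,\dots,J_{r-1}\le K/r,\qquad g+J_1+\dots+J_r=3K.$$

The last equation specifies a value $J_r\in(K,3K]$, so $P(\mathcal E_i)\ge c_r/K$. On this event the last index lies in $[K^2,3K^2]$. The sum of all $r$ indices is $(r-1+d)g+K\sum_kJ_k=3K^2$, whatever the handicap. Hence

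$$|Y_i-t|\le rw\qquad\text{on }\mathcal E_i.\tag{21}$$

Let $\eta_{jk}$ indicate a good race, and put $W=\sum_{j,k}(\eta_{jk}-\frac12)$. Condition on the times of boat $i$. Then $S_i-r$ is the sum of the independent indicators $B_{jk}=\mathbf 1(X_{jk}<X_{ik})$ with $j\ne i$, and

$$\operatorname{Cov}\big(\eta_{jk},\mathbf 1(S_i\ge t)\big)=\operatorname{Cov}(\eta_{jk},B_{jk})\;P\big(S_i-B_{jk}=\lceil t\rceil-1\big).\tag{22}$$

The first factor equals $\frac12\min(EB_{jk},1-EB_{jk})$, so (22) is always nonnegative.

On $\mathcal E_i$ we have $\frac12\le EB_{jr}\le\frac9{10}$, since a bad race with $J>3K$ places boat $j$ behind boat $i$. Thus $S_i-B_{jr}$ has conditional variance between $cn$ and $rn$. By (21), its conditional mean is $t+O_r(\sqrt n)$.

A sum $S$ of independent Bernoulli variables with variance $s^2$ satisfies $|sP(S=k)-\varphi((k-ES)/s)|\le C/s$ for all integers $k$; see [10]. So on $\mathcal E_i$, each term (22) with $k=r$ is at least $c_r/\sqrt n$. The races of boat $i$ itself contribute at least $-r$ to the covariance of $W$ with $\mathbf 1(S_i\ge t)$. Summing over the boats,

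$$\operatorname{Cov}(-m,W)\ge c_r\,n^{3/2}/K-rn.$$

Since $\operatorname{Var}W=nr/4$, we obtain $\Delta m\ge c_rn^{3/4}$. This proves (B).

### 6.3 Likelihood ratio order

By (11), it suffices to prove $N(\ell)\le C\ell/\sqrt r$. Condition (4) gives

$$p_i(y)p_j(x)\le p_i(x)p_j(y)\qquad(i<j,\ x<y)\tag{23}$$

for $x,y$ outside a null set. We first draw two consequences.

i) For any numbers $a_1\le\dots\le a_n$ and any interval $I$ of length $\ell$,

$$\sum_jP(X_{j1}+a_j\in I)\le\ell.\tag{24}$$

Indeed, by (10) and (23), the probability vector $(p_j(x))_j$ increases stochastically with $x$. Its $v$-quantile $j(x,v)$ is therefore nondecreasing in $x$. The left side of (24) equals $\int_0^1\int_0^n\mathbf 1(x+a_{j(x,v)}\in I)\,dx\,dv$. For fixed $v$, any two contributing values of $x$ differ by at most $\ell$.

ii) Let $i<j$ and $\kappa=\sup_x(F_i-F_j)(x)$. Let $\Pi(s)$ be the probability that $h$ independent variables $\xi_1,\dots,\xi_h$ with distribution $F^{(s)}=(1-s)F_i+sF_j$ have sum at least $y$. We claim an inequality of Moore–Shannon type [11]:

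$$\Pi'(s)\ge\kappa\,\Pi(s)\big(1-\Pi(s)\big)\qquad(0<s<1).\tag{25}$$

As a function of $F^{(s)}$, the difference $F_i-F_j$ has slope $(p_i-p_j)/((1-s)p_i+sp_j)$, which is nonincreasing by (23). It is therefore concave. It vanishes at both ends and has maximum $\kappa$, so $F_i-F_j\ge\kappa F^{(s)}(1-F^{(s)})$. Differentiating the product measure gives

$$\Pi'(s)=\sum_kE\,(F_i-F_j)\Big(y-\sum_{l\ne k}\xi_l\Big)\ge\kappa\sum_kE\operatorname{Var}\Big(\mathbf 1\big(\textstyle\sum_l\xi_l\ge y\big)\,\Big|\,(\xi_l)_{l\ne k}\Big).$$

The Efron–Stein inequality now gives (25).

We turn to $N(\ell)$, using (20). Conditioning on $U_2,\dots,U_r$ and applying (24) gives $N(\ell)\le\ell$, which settles $r\le3$.

For $r\ge4$, put $h=\lfloor r/2\rfloor$ and form two groups, $U_1,\dots,U_h$ and $U_{h+1},\dots,U_{2h}$. Call a group *mixed* if it has members on both sides of $\frac12$. The event that some group is not mixed lies in an event of probability at most $6\cdot2^{-h}$ that does not involve $U_1$. By (24), it contributes at most $6\cdot2^{-h}\ell$ to $N(\ell)$.

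If $r$ is odd, condition on $U_r$ and set $a_j=r/2+Q_j(U_r)$. If $r$ is even, set $a_j=r/2$. Let $f_j$ be the density of $\Sigma_j=\sum_{k\le h}Q_j(U_k)$ restricted to the event that the first group is mixed. It remains to show, for every $z$, that

$$\sum_j(f_j*f_j)(z-a_j)\le C/\sqrt h.\tag{26}$$

Put $y_j=(z-a_j)/2$ and $P_j=P(\Sigma_j\ge y_j)$. The integrand of the convolution is symmetric about $y_j$, so

$$(f_j*f_j)(2y_j)\le2\|f_j\|_\infty\min(P_j,1-P_j).\tag{27}$$

Boats with $P_j\in\{0,1\}$ contribute nothing. Sort the others into classes indexed by $b\in\mathbb Z$, according to

$$\frac b4\le\log\frac{P_j}{1-P_j}<\frac{b+1}4.$$

For $i<j$ in the same class we have $y_j\le y_i$. Integrating (25) with $y=y_i$ then shows that $\sup_x(F_i-F_j)(x)\le\frac14$.

Let boat $j$ belong to a class of $L$ boats, and let $\theta=Q_j(\frac12)$. For $i\le j$ in the class and almost every $x<\theta$, integration of (23) gives

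$$p_j(x)\big(1-F_i(\theta)\big)\le p_i(x)\big(1-F_j(\theta)\big).$$

Since $1-F_i(\theta)\ge\frac14$, it follows that $p_j\le2p_i$ to the left of $\theta$. In the same way, $p_j\le2p_i$ to the right of $\theta$ for $i\ge j$ in the class. One of these two sets of indices has at least $L/2$ members. By (10), $p_j\le4/L$ on the corresponding side of $\theta$.

Condition on which of the $h$ summands of $\Sigma_j$ lie on that side. Each of them has conditional density at most $8/L$. Their number $B$ is binomial with parameters $h,\frac12$, and $B\ge1$ when the group is mixed. The Rogozin–Ball bound gives

$$\|f_j\|_\infty\le\frac{8\sqrt2}L\,E\big[B^{-1/2};B\ge1\big]\le\frac C{L\sqrt h}.$$

In class $b$ one has $\min(P_j,1-P_j)\le e^{(1-|b|)/4}$. By (27), the whole class contributes at most $Ce^{-|b|/4}/\sqrt h$ to (26). Summing over $b$ proves (26), and with it (C).

## 7. Conclusions

The $\sqrt n$ bound found in [1] for identical boats extends, uniformly in the number of races, to all fleets ordered by likelihood ratio. It fails for general handicap fleets, where the worst case with a fixed number $r\ge2$ of races is of order $n^{3/4}$. For arbitrary independent boats the worst case is of order $n/\sqrt r+\sqrt n\log n$. In particular, the bound $\Delta m=o(n)$ holds uniformly over fleets and scores, with $r\ge2$, exactly when the number of races tends to infinity. The same statements apply to any ranking by rank sums in this model, such as a Borda count with independent random utilities.

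These are worst-case results, and the large fluctuations occur at particular scores. For an even number of races, however, the critical score of our erratic fleet is precisely the middle score, around which the curse operates.

Two questions remain. We have not determined the leading constant of $\Delta(n,r)$ when $r\ge3$ and $r=O(n/\log^2n)$. Nor have we found the sharp dependence on $r$ for stochastically ordered fleets.
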